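# Accelerating Counterfactual Regret Minimization by Dynamic Weighting Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) is the standard method for solving imperfect-information games, and much of its practical speed comes from how it weights its iterations. Dynamic Discounted CFR and Greedy Weights choose these weights at runtime. Their guarantees nevertheless remain at the $O(T^{-1/2})$ rate of vanilla CFR, and faster rates have required changing the update itself, usually by adding predictions. We prove that runtime weights alone can improve the worst-case exponent. Our first scheme either discounts or skips each information set at each iteration. It converges at rate $O(1/T)$ in every two-player zero-sum game with perfect recall, once each decision is written as a sequence of binary choices. Our second scheme uses one scalar per player and leaves the actions as they are. It converges at rate $O(T^{-3/4})$ in every matrix game. Both schemes use only the ordinary CFR+ update. Their bounds are polynomial in the size of the game and contain no condition number.

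## 1 Introduction

Imperfect-information games describe strategic decisions made under hidden information. In the two-player zero-sum case, large instances are usually solved by counterfactual regret minimization (CFR) (Zinkevich et al., 2007). After $T$ iterations, its average strategy has exploitability $O(T^{-1/2})$.

CFR+ (Tammelin, 2014) and Discounted CFR (DCFR) (Brown & Sandholm, 2019) are much faster in practice, in part because they weight iterations unequally. Xu et al. (2024) argued that the weights should respond to the state of the computation. Their Dynamic Discounted CFR (DDCFR) learns such a rule, which outperforms DCFR on games it was not trained on. Greedy Weights (H. Zhang et al., 2022) pursues the same goal by line search.

The theory of these methods addresses only whether reweighting preserves the $O(T^{-1/2})$ bound. It leaves open the question that motivates them: *can weights chosen at runtime give a better rate?* The known accelerations of regret matching do not answer this. They add predictions, or alter the stored regrets in ways that no weighting reproduces.

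We show that the answer is yes, provided that different decision points may use different weights. This paper makes three contributions:

(i) We give a discount-or-skip scheme that converges at rate $O(1/T)$ on the binary form of every two-player zero-sum game. It computes coarse correlated equilibria of multiplayer games at the same rate.

(ii) We give a scheme with one scalar per player that converges at rate $O(T^{-3/4})$ on every matrix game, without splitting the actions.

(iii) We identify an almost conserved quantity for suitably weighted alternating updates: the product of the sizes of the two players' instantaneous regrets.

To our knowledge, these are the first worst-case rates better than $T^{-1/2}$ in general zero-sum games obtained only by reweighting the non-predictive CFR+ update.

## 2 Preliminary

### 2.1 Notations

We consider finite extensive-form games with perfect recall. The players' **information sets** form the set $\mathcal I=\bigcup_i\mathcal I_i$, and $\mathcal A(I)$ is the set of actions at $I$. Player $i$ has expected utility $u_i(\sigma)$ under the **strategy profile** $\sigma$. Each player's utilities lie in an interval of length $\Delta>0$. The **depth** $D\ge1$ is the largest number of player decisions along a play.

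A game is in **binary form** if every information set has two actions. Any game can be put in this form. Replace a choice among $k$ actions by a balanced tree of $k-1$ binary choices, made consecutively by the same player. Strategies translate in both directions with the same utilities, so exploitability is unchanged. The number of information-set–action pairs at most doubles, and the depth grows by a factor of at most $\max_I\lceil\log_2|\mathcal A(I)|\rceil$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $|Z|$ for the sum of the entries of a vector $Z\ge0$. The positive and negative parts of $z$ are $[z]^+$ and $[z]^-=[-z]^+$. The all-ones vector is $\mathbf 1$, the all-ones matrix is $J$, and $\operatorname{clip}$ is the projection onto $[0,1]$.

### 2.2 Best Response and Nash Equilibrium

In a two-player zero-sum game, the **exploitability** of $\sigma$ is

$$e(\sigma)=\tfrac12\Big(\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)+\max_{\sigma_2'}u_2(\sigma_1,\sigma_2')\Big).$$

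It vanishes exactly when each strategy is a best response to the other, that is, at a Nash equilibrium.

### 2.3 Counterfactual Regret Minimization

For $I\in\mathcal I_i$, the **counterfactual value** of action $a$ is

$$v^\sigma(I,a)=\sum_{h\in I}\pi^\sigma_{-i}(h)\,u_i(\sigma\mid ha).$$

Here $\pi_{-i}^\sigma(h)$ is the contribution of chance and the other players to the probability of history $h$, and $u_i(\sigma\mid ha)$ is the expected utility from $ha$ onward. The **instantaneous regret** is

$$r^\sigma(I,a)=v^\sigma(I,a)-\sum_{a'}\sigma(I,a')v^\sigma(I,a').$$

We use one standard result.

**Fact 1** (Zinkevich et al., 2007). *For any profiles $\sigma^1,\dots,\sigma^K$,*

$$\mathrm{Reg}_i:=\max_{\sigma_i'}\sum_k\big(u_i(\sigma_i',\sigma^k_{-i})-u_i(\sigma^k)\big)\le\sum_{I\in\mathcal I_i}\max_a\Big[\sum_k r^{\sigma^k}(I,a)\Big]^+.$$

*In a two-player zero-sum game, the usual reach-weighted average $\bar\sigma$ of these profiles satisfies $e(\bar\sigma)=(\mathrm{Reg}_1+\mathrm{Reg}_2)/(2K)$.*

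### 2.4 The Discounting Variants of CFR

CFR+ stores a vector $R(I)\ge0$ at each information set, plays $\sigma(I)=R(I)/|R(I)|$, and updates $R(I)\leftarrow[R(I)+r^\sigma(I)]^+$. DCFR multiplies the stored regrets and the cumulative strategy by factors that depend on the iteration number. DDCFR lets a policy select those factors at runtime. In both DCFR and DDCFR, all information sets share the same factors.

## 3 Accelerated Dynamic Weighting Schemes

### 3.1 The Framework

A **dynamic weighting scheme** starts with each $R(I)$ equal to a positive multiple of $\mathbf 1$, so the first profile is uniform. One iteration computes the instantaneous regrets of the current profile $\sigma(I)=R(I)/|R(I)|$. At each information set, the scheme then either **skips** the update or chooses a factor $c>0$ and sets

$$R(I)\leftarrow[\,c\,R(I)+r^\sigma(I)\,]^+. \tag{1}$$

Each player outputs a weighted average of the strategies it has played.

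The strategy does not depend on the scale of $R(I)$. An equivalent description is therefore $R(I)\leftarrow[R(I)+w\,r^\sigma(I)]^+$ with a weight $w\ge0$, where a skip is $w=0$. A scheme cannot add a prediction, undo an update, or evaluate any profile other than the current one.

Apart from the positive initialization, this framework extends that of DDCFR in two ways. Weights may differ across information sets, and the regret and averaging weights are not confined to DDCFR's parameter ranges.

### 3.2 Theoretical Analysis

**Theorem 1.** *Consider a two-player zero-sum game in binary form. Algorithm 1 uses only skips and discount factors $c\in(0,1]$. After any number $T\ge1$ of iterations, its average profile satisfies*

$$e(\bar\sigma)\le\frac{252\,\Delta D\,|\mathcal I|\,\Lambda}{T},\qquad \Lambda=1+18\min\{|\mathcal I|,\lceil3\log_2T\rceil\}.$$

*For any number of players and arbitrary utilities, the uniform mixture of the averaged profiles is a coarse correlated equilibrium with error at most twice this bound.*

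Since $\Lambda\le1+18|\mathcal I|$, the rate is $O(1/T)$. The binary form gives the scheme a separate weight for each degree of freedom of the strategy. The next theorem shows that acceleration is possible with far less control: one scalar for a player's entire regret vector.

**Theorem 2.** *There are absolute constants $\tau$, $\Gamma$ and $C$ with the following property. For every payoff matrix $A\in[0,1]^{m\times n}$, with $d=\max\{m,n\}$, the output of Algorithm 2 after $T\ge1$ iterations satisfies*

$$e(\bar x,\bar y)\le C\,d^3\,T^{-3/4}.$$

The factors in Algorithm 2 may exceed one, as they may in Greedy Weights. Neither algorithm needs to know $T$, and neither theorem assumes a unique or fully mixed equilibrium. The proofs are in Appendices A and B.

### 3.3 The Scheme for Extensive-Form Games

Call the actions at each information set $0$ and $1$. Let $p_I=\sigma(I,1)$ and $q_I=v^\sigma(I,1)-v^\sigma(I,0)$. Then $r^\sigma(I)=(-p_Iq_I,\,(1-p_I)q_I)$.

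A learner that knew the next $q_I$ before moving could keep its regret bounded. We maintain the position $\hat p_I$ of such a learner as a reference. It is never played and is used only to decide when to skip.

The foresight comes from the order of the updates. Within an epoch, information sets are served in decreasing order of $|q_I|$. Once $I$ is served, all remaining moves together change $q_I$ by only a small fraction of its own size. So every served set knows its end-of-epoch value to constant *relative* accuracy. This is enough to do as well as the reference.

**Algorithm 1: Discount-or-skip CFR+.** Set $\rho=2000\Delta D$. For all $I$, set $R(I)=(\rho/\sqrt2)(1,1)$ and $\hat p_I=1/2$. For epochs $k=1,2,\dots$:

1. Mark every information set as *waiting*.
2. Compute $q$ at the current profile. Let $M$ be the largest $|q_I|$ among waiting sets, or $0$ if there are none. If $M\le\Delta/k^2$, go to step 5.
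3. Let the *batch* $S$ consist of the waiting sets with $|q_I|\ge M/2$. Mark each $I\in S$ as *served*, and record $\tilde q_I=q_I$ and the target $\tilde p_I=\operatorname{clip}(\hat p_I+2\tilde q_I/\rho)$.
4. Run 18 iterations. In each, apply (1) with $c=\rho/\|R(I)\|$ at every $I\in S$ for which $\tilde q_I(\tilde p_I-p_I)>0$, and skip all other sets. Return to step 2.
5. Add the current profile to the average with weight one. For every set served in this epoch, set $\hat p_I\leftarrow\operatorname{clip}(\hat p_I+q_I/\rho)$.

The traversal in step 2 is either the first iteration of a batch or the closing iteration of the epoch.

### 3.4 The Scheme for Matrix Games

With three or more actions, a weight controls the length of a move but not its direction, so a different argument is needed.

Let $X$ and $Y$ be the stored regrets of the maximizing row player and the minimizing column player. Put $x=X/|X|$, $y=Y/|Y|$ and $f=x^\top Ay$. The vectors

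$$u=(A-fJ)Y,\qquad v=-(A-fJ)^\top X$$

are positive multiples of the instantaneous regrets, and $\langle X,u\rangle=\langle Y,v\rangle=0$. A **row step** is $X\leftarrow[X+su]^+$ with $s>0$, and a **column step** is $Y\leftarrow[Y+tv]^+$ with $t>0$. Up to scale, each is one iteration of (1) in which the other player is skipped. Any rescaling of $X$ or $Y$ can be absorbed into that player's next factor.

We choose the steps so that the row player lifts the payoff slightly above a level $\ell$ and the column player brings it back exactly. The product of the sizes of $u$ and $v$ then grows very slowly. If $\ell$ exceeds the value of the game, $X$ is forced to grow, so this product shrinks relative to the stored regrets. A smaller product makes the subsequent steps longer. Bisection on $\ell$ turns this into an algorithm.

**Algorithm 2: Level-weighted regret matching+.** Set $X=\mathbf 1$, $Y=\mathbf 1$ and $[\underline f,\overline f]=[0,1]$, and let $\bar x,\bar y$ be uniform. Repeat the following epoch, carrying $X$ and $Y$ over between probes:

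1. Set $\varepsilon=\overline f-\underline f$ and $\kappa=\tau\varepsilon/(8d)$.
2. Run Probe$(\overline f+\varepsilon/2)$ and discard the returned strategy.
3. Run Probe$(\underline f+\varepsilon/2)$. If it returns a row strategy, store it as $\bar x$ and increase $\underline f$ by $\varepsilon/4$. Otherwise store it as $\bar y$ and decrease $\overline f$ by $\varepsilon/4$.

**Probe$(\ell)$.**

*Approach.* While $f\ne\ell$, the row player moves if $f<\ell$ and the column player moves if $f>\ell$. If the mover has no positive instantaneous regret, return the opponent's current strategy. Otherwise take the shortest step that gives $f=\ell$. If there is no such step, take one long enough to zero every entry with negative instantaneous regret.

*Rounds.* Rescale so that $\|X_0\|=\|Y_0\|=1$. For $k=0,1,\dots$, with $\lambda_k=|Y_k|$:

- (a) If the row player's vector $u_k$ has no positive entry, return $Y_k/\lambda_k$. Otherwise take the row step $s_k$ for which $\langle X_{k+1},u_k\rangle=\kappa\lambda_k^2$.
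- (b) Take the shortest column step $t_k$ for which either $f=\ell$ or $d\kappa\sum_{j\le k}t_j=\tau$. If the latter holds, return the row strategy proportional to $\sum_{j\le k}t_jX_{j+1}$.
- (c) If $\|X_{k+1}\|\ge\Gamma$, return the column strategy proportional to $\sum_{j\le k}s_jY_j$.

### 3.5 Additional Computation Cost Analysis

Every evaluation of instantaneous regrets is counted in $T$, including those with zero averaging weight. Algorithm 1 adds constant storage per information set and constant work per set per iteration. An iteration of Algorithm 2 needs one matrix–vector product and the solution of one piecewise linear scalar equation, which takes $O(d\log d)$ operations by sorting. Neither scheme needs training or separate exploitability computations. The analysis assumes exact arithmetic.

## 4 Conclusion

Runtime weighting can improve the worst-case exponent of CFR+. It gives $O(1/T)$ on the binary form of any two-player zero-sum game, and $O(T^{-3/4})$ on matrix games with one scalar per player.

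Our constants are large and we have run no experiments, so we make no claim about practical speed. We have not shown acceleration with a single factor shared by all information sets, which is the action space of DDCFR itself. We also leave open whether the exponent in Theorem 2 can be raised to one, and whether Theorem 1 holds without the binary form. The results suggest giving learned discounting policies separate control over each player or information set.

## References

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

J. P. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In *COLT*, 2020.

N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. In *AAAI*, 2019.

N. Burch, M. Moravčík, and M. Schmid. Revisiting CFR+ and alternating updates. *JAIR*, 64, 2019.

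G. Farina, C. Kroer, N. Brown, and T. Sandholm. Stable-predictive optimistic counterfactual regret minimization. In *ICML*, 2019.

G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. In *AAAI*, 2021.

G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret matching+: (In)stability and fast convergence in games. In *NeurIPS*, 2023.

B. Li and L. Huang. Why alternation speeds up counterfactual regret minimization? arXiv:2610.21970, 2026.

T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

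A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.

G. Piliouras, R. Sim, and S. Skoulakis. Beyond time-average convergence: Near-optimal uncoupled online learning via clairvoyant multiplicative weights update. In *NeurIPS*, 2022.

B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3), 1969.

H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

M. Sullins and I. A. Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.

O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

H. Xu, K. Li, H. Fu, Q. Fu, J. Xing, and J. Cheng. Dynamic discounted counterfactual regret minimization. In *ICLR*, 2024.

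B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

H. Zhang, A. Lerer, and N. Brown. Equilibrium finding in normal-form games via greedy regret minimization. In *AAAI*, 2022.

Y. Zhou, T. Ren, J. Li, D. Yan, and J. Zhu. Lazy-CFR: Fast and near-optimal regret minimization for extensive games with imperfect information. In *ICLR*, 2020.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A Proof of Theorem 1

*Proof.* By Lemma 1, all factors lie in $(0,1]$. Fix an information set and $p^*\in\{0,1\}$. Let $p_k,q_k,\hat p_k$ be its values at the end of epoch $k$. Its regret for action $p^*$ over the averaged profiles is $\sum_kq_k(p^*-p_k)$.

If the set is not served in epoch $k$, then $p$ and $\hat p$ do not change and $|q_k|\le\Delta/k^2$. Such epochs contribute at most $2\Delta$ in total.

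If it is served, put $g_k=q_k/\rho$ and $z_k=p_k-\hat p_k$. Since $\hat p_k=\operatorname{clip}(\hat p_{k-1}+g_k)$,

$$g_k(p^*-\hat p_k)\le(\hat p_k-\hat p_{k-1})(p^*-\hat p_k)\le\tfrac12(p^*-\hat p_{k-1})^2-\tfrac12(p^*-\hat p_k)^2.$$

Lemma 3 gives $g_k(\hat p_k-p_k)\le(z_{k-1}^2-z_k^2)/5$. We add the two inequalities and telescope, using $z_0=0$ and $\hat p_0=1/2$. The served epochs contribute at most $\rho/8$.

Every local regret is therefore at most $\rho/8+2\Delta\le252\Delta D$. By Fact 1, $\mathrm{Reg}_i\le252\Delta D|\mathcal I_i|$. This bound has not used the number of players or the zero-sum property.

By Lemma 2, each of the first $T$ epochs takes at most $\Lambda$ iterations, and the first epoch takes one. The number of epochs completed within $T$ iterations is thus $K\ge\max\{1,\lfloor T/\Lambda\rfloor\}\ge T/(2\Lambda)$. Fact 1 gives the exploitability bound. The error of the coarse correlated equilibrium is at most $\max_i[\mathrm{Reg}_i]^+/K$, which gives the last claim. □

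**Lemma 1.** *Algorithm 1 maintains $\|R(I)\|\ge\rho$. Each update replaces $p_I$ by $\operatorname{clip}(p_I+\theta q_I/\rho)$ for some $\theta\in[1/3,2]$.*

*Proof.* The discounted vector is $\bar R=W(1-p,p)$ with $\|\bar R\|=\rho$, so $\rho\le W\le\sqrt2\rho$. Since $\langle\bar R,r\rangle=0$, we have $\langle\bar R,[\bar R+r]^+\rangle\ge\rho^2$. The new norm is therefore at least $\rho$.

The entries of $\bar R+r$ sum to $W+(1-2p)q$, which is positive because $|q|\le\Delta\le\rho/2000$. The second entry divided by this sum equals

$$p+\frac{p^2+(1-p)^2}{W+(1-2p)q}\,q.$$

Taking positive parts clips this ratio to $[0,1]$. The numerator of the fraction lies in $[1/2,1]$, which gives the range of $\theta$. □

**Lemma 2.** *From the moment $I$ is served until the end of the epoch, $q_I/\tilde q_I\in[3/4,5/4]$. Epoch $k$ has at most $\min\{|\mathcal I|,\lceil3\log_2k\rceil\}$ batches.*

*Proof.* Let $I\in\mathcal I_i$. Let $\sigma^{I,a}$ be $\sigma$ modified so that player $i$ takes the actions leading to $I$ and then plays $a$. Perfect recall gives $q_I(\sigma)=u_i(\sigma^{I,1})-u_i(\sigma^{I,0})$, so $|q_I|\le\Delta$. Plays of two profiles $p,p'$ can be coupled to differ with probability at most $D\|p-p'\|_\infty$. Hence

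$$|q_I(p)-q_I(p')|\le2\Delta D\,\|p-p'\|_\infty. \tag{2}$$

Let $M_j$ be the value of $M$ for batch $j$. We argue by induction over the iterations of the epoch. Suppose the first claim has held at all earlier iterations.

By Lemma 1, each earlier iteration of batch $j$ moved each probability by at most $\frac52M_j/\rho$. The iterations of that batch together moved it by at most $45M_j/\rho$. By (2), they changed each $q_I$ by at most $M_j/20$. Sets left waiting had $|q_I|<M_j/2$, so $M_{j+1}\le0.55M_j$.

For a set served in batch $j$, the total change in $q_I$ since it was served is thus at most

$$\frac{M_j}{20}\sum_{i\ge0}0.55^i=\frac{M_j}9\le\frac{|\tilde q_I|}4.$$

This completes the induction. Each batch serves at least one new set, and batch $j$ requires $\Delta/k^2<M_j\le0.55^{j-1}\Delta$. These two facts bound the number of batches. □

**Lemma 3.** *Suppose an information set is served in an epoch. Let $z$ and $z'$ be the values of $p-\hat p$ before and after the epoch. Let $g=q/\rho$, where $q$ is the closing value of $q_I$. Then $z'^2-z^2\le5gz'$.*

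*Proof.* By Lemma 2, $g$ is nonzero and has the sign of $\tilde q$. By symmetry, assume $g>0$. Primes denote values after the epoch. Lemma 2 gives $2\tilde q/\rho\in[\frac85g,\frac83g]$, so

$$\hat p'\le\tilde p\le\hat p'+\tfrac53g.$$

At each update, the current value of $q_I$ lies in $[\frac35q,\frac53q]$. By Lemma 1, an update raises $p$ by at most $\frac{10}3g$, and by at least $g/5$ unless $p$ reaches $1$.

If no update occurs, then $p'=p\ge\tilde p$. So $0\le z'\le z$, and the claim holds.

Otherwise $p<\tilde p$ just before the last update, so $z'\le\frac53g+\frac{10}3g=5g$. If $z'\ge0$, this gives $z'^2\le5gz'$.

If $z'<0$, the target was never reached. All 18 updates occurred and none was clipped. Then $z'-z\ge\frac{18}5g-g\ge\frac52g$, and

$$z^2-z'^2=(z'-z)(|z|+|z'|)\ge5g|z'|.\qquad\square$$

## B Proof of Theorem 2

**One step.** Consider a step $Z'=[Z+sg]^+$ with $Z\ge0$ and $s>0$, and write $\tilde g=(Z'-Z)/s$. Let $\|g\|_Z$ be the norm of $g$ after deleting its negative entries at the coordinates where $Z_i=0$. This quantity is at most $\|g\|$ and is 1-Lipschitz in $g$.

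We have $\tilde g_i=\theta_ig_i$ with $\theta_i\in[0,1]$. Here $\theta_i=0$ if $Z_i=0$ and $g_i<0$, and $\theta_i=1$ unless $Z_i'=0$ and $g_i<0$. Therefore

$$\|g\|_{Z'}\le\|\tilde g\|\le\sqrt{\langle\tilde g,g\rangle}\le\|g\|_Z. \tag{3}$$

Also $\|Z'\|^2=\langle Z',Z\rangle+s\langle Z',g\rangle$. If $\langle Z,g\rangle=0$, as in every step of the algorithm, then $\|Z\|^2\le\langle Z',Z\rangle\le\frac12(\|Z\|^2+\|Z'\|^2)$. Hence

$$\langle Z',g\rangle=s\langle\tilde g,g\rangle\ge0,\qquad s\langle Z',g\rangle\le\|Z'\|^2-\|Z\|^2\le2s\langle Z',g\rangle. \tag{4}$$

The quantity we track across probes is

$$H=\frac{\|u\|_X\,\|v\|_Y}{\|X\|\,\|Y\|}.$$

It is invariant under rescaling $X$ or $Y$. It vanishes when either player is best responding. Since $\|A-fJ\|\le d$, we always have $H\le d^2$.

*Proof of Theorem 2.* Take $\tau$ from Lemma 7 and $C_1$ from Lemma 4, and set $\Gamma=2C_1^2$. Let $f^*$ be the value of the game. We claim inductively that

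$$\underline f\le\min_j(A^\top\bar x)_j\le f^*\le\max_i(A\bar y)_i\le\overline f$$

and that each probe starts with $|f-\ell|\le3\varepsilon$.

Both statements hold initially, and Lemma 4(a) preserves the first. By Lemma 4(c), a probe ends with $f\in[\underline f,\overline f+\varepsilon]$, where the bounds are those at the start of the epoch. This interval has length $2\varepsilon$ and contains the levels of this epoch and the next. Each epoch multiplies $\varepsilon$ by $3/4$, so the second statement is preserved too.

The first probe of an epoch cannot return a row strategy, because that strategy would guarantee more than $f^*$. Apply Lemma 4(b) to both probes, with $F=d^2\varepsilon^{2/3}$. One epoch replaces $H$ by at most

$$\frac{C_1^2}{\Gamma}H+O(F)=\frac H2+O(F).$$

Initially $H\le F$, and each epoch multiplies $F$ by $(3/4)^{2/3}>1/2$. Hence $H=O(F)$ at the start of every probe.

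By Lemma 4(a), an epoch takes $O(d+F/\kappa^2)=O(d^4\varepsilon^{-4/3})$ iterations. These bounds grow geometrically. If iteration $T$ lies in an epoch with parameter $\varepsilon$, then $T=O(d^4\varepsilon^{-4/3})$, and so $e(\bar x,\bar y)\le\varepsilon/2=O(d^3T^{-3/4})$. □

**The rounds of a probe.** Assume $\tau\le1/4$ and $\Gamma\ge2$. The rounds begin only if $f=\ell$, so $B=A-\ell J$ satisfies $\|B\|\le d$. After row step $k$, the payoff is $\ell+\kappa\lambda_k/|X_{k+1}|$. The two directions in round $k$ are thus

$$u_k=BY_k,\qquad v_k=\kappa\lambda_k\mathbf 1-B^\top X_{k+1}.$$

Define

$$P_k=\langle\tilde u_k,u_k\rangle,\quad Q_k=\langle\tilde v_k,v_k\rangle,\quad \Pi_k=\sqrt{P_kQ_k},\quad \tau_k=d\kappa t_k,\quad b=2d^2\kappa.$$

By construction $\sum_k\tau_k\le\tau$. Call a round **complete** if it reaches line (c). The payoff after a column step is at least $\ell$, so (4) gives

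$$s_kP_k=\kappa\lambda_k^2,\qquad t_kQ_k=\langle Y_{k+1},v_k\rangle\le\kappa\lambda_k\lambda_{k+1}, \tag{5}$$

with equality in complete rounds. It follows that $\|Y_{k+1}\|^2\le(1+\tau_k)\|Y_k\|\|Y_{k+1}\|$. Norms never decrease by (4), so

$$\|X_k\|\ge1,\qquad1\le\|Y_k\|\le e^\tau\le\sqrt2,\qquad1\le\lambda_k^2\le2d. \tag{6}$$

A dot denotes a forward difference, as in $\dot u_k=u_{k+1}-u_k$. Then $\dot\lambda_k=t_k\mathbf 1^\top\tilde v_k$ and

$$\dot u_k=t_kB\tilde v_k,\qquad\dot v_k=-s_{k+1}B^\top\tilde u_{k+1}+\kappa\dot\lambda_k\mathbf 1. \tag{7}$$

For complete rounds, (3), (5) and (6) give

$$\|\dot u_k\|\le dt_k\sqrt{Q_k}\le\frac b{\sqrt{Q_k}},\qquad\|\dot v_k\|\le ds_{k+1}\sqrt{P_{k+1}}+\tau_k\sqrt{Q_k}\le\frac b{\sqrt{P_{k+1}}}+\tau_k\sqrt{Q_k}. \tag{8}$$

**Lemma 4.** *There is an absolute constant $C_1\ge1$, independent of $\Gamma$, with the following property. Suppose a probe starts with $|f-\ell|\le3\varepsilon$ and $H=H_{\rm in}$. Let $F=d^2\varepsilon^{2/3}$ and $V=C_1(H_{\rm in}+\Gamma^{1/3}F)$.*

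*(a) The probe takes $O(d+\Gamma V/\kappa^2)$ iterations. It returns either $x$ with $\min_j(A^\top x)_j\ge\ell-\varepsilon/4$, or $y$ with $\max_i(Ay)_i\le\ell+\varepsilon/4$.*

*(b) At the end, $H\le V$. If it returns a column strategy, then $H\le V/\Gamma$.*

*(c) The final payoff lies between $\ell$ and $f^*$, or in $[\ell,\ell+\varepsilon/2]$.*

*Proof.* **Approach.** Suppose the row player moves; the other case is symmetric. The payoff increases and never passes $\ell$. Let $S=\{i:(Ay)_i\ge f\}$. After a step that misses $\ell$, the new strategy is supported on $S$ and puts positive mass on a best action. So either $S$ shrinks or the new strategy is a best response. The approach therefore has at most $d$ steps. By Lemma 5, it ends with $H=H_0\le H_{\rm in}+9d^2\varepsilon$.

If the probe stops because the row player is best responding, here or in line (a), then $f^*\le\max_i(Ay)_i=f\le\ell$ and $H=0$. The returned strategy and final state are then as claimed. The same holds symmetrically for the column player.

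**Returned averages.** Primes denote final values. For a return in line (b), $\sum_jt_jv_j\le Y'\le\sqrt2\,\mathbf 1$. Thus $B^\top\sum_jt_jX_{j+1}\ge-\sqrt2\,\mathbf 1$. Since $\sum_jt_j|X_{j+1}|\ge\tau/(d\kappa)=8/\varepsilon$, the returned strategy guarantees at least $\ell-\varepsilon/4$.

For a return in line (c), $B\sum_js_jY_j\le X'\le\|X'\|\mathbf 1$. By (4) and (6), $\|X'\|^2-1\le2\kappa\sqrt{2d}\sum_js_j\lambda_j$. Since $\|X'\|\ge2$, the returned strategy concedes at most $\ell+2\sqrt d\,\kappa\le\ell+\varepsilon/4$.

Throughout the rounds, $0\le f-\ell\le\sqrt{2d}\,\kappa\le\varepsilon/2$. This proves (c).

**Number of rounds.** Suppose the first $N\ge1$ rounds are complete, and let $\Pi=\max_{k<N}\Pi_k$. By (4), $\sum_{k<N-1}s_k\le\Gamma^2/\kappa$. Also $\sum_kt_k\le1/\kappa$, and (5) gives $\sqrt{s_kt_k}\ge\kappa/\Pi$. The Cauchy–Schwarz inequality yields

$$N\le1+\Gamma\Pi/\kappa^2. \tag{9}$$

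By (3), $\sqrt{P_0}\le\|u_0\|_{X_0}\le d$ and

$$\sqrt{Q_0}\le\|{-B^\top X_0}\|_{Y_0}+b/\sqrt{P_0}+d\kappa.$$

Hence $\Pi_0\le H_0+2b$. We have $b\le F$, $d^2\varepsilon\le F$ and $d^2\kappa^{1/2}\le F^{3/4}$. Lemma 7 and (9) now give

$$\Pi\le C_0\big(H_{\rm in}+12F+2F^{3/4}(\Gamma\Pi)^{1/4}\big).$$

By Young's inequality, $\Pi=O(H_{\rm in}+\Gamma^{1/3}F)$, with a constant independent of $\Gamma$. Together with (9), this proves termination and (a).

**Final value of $H$.** After $N\ge1$ complete rounds, the directions are $u_N$ and $v=v_{N-1}-\kappa\lambda_{N-1}\mathbf 1$. By (3), (6) and (8),

$$\|u_N\|_{X_N}\le\min\Big\{\sqrt{P_{N-1}}+\frac b{\sqrt{Q_{N-1}}},\ \sqrt2\,d\Big\},\qquad\|v\|_{Y_N}\le\sqrt{Q_{N-1}}+\sqrt2\,d\kappa.$$

So $H\le(\Pi+2b)/\|X_N\|$ at that point. If $N=0$, then $H=H_0$ instead. A return in line (c) has $\|X_N\|\ge\Gamma$. A return in line (b) follows two further steps, which add at most $3d^2\varepsilon\le3F$ to $H$ by Lemma 5. This proves (b). □

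**Lemma 5.** *A step that changes the payoff by $\delta$ increases $H$ by at most $3d^2|\delta|$.*

*Proof.* By symmetry, consider a row step. By (3) and (4), $\delta\ge0$ and

$$s\|\tilde u\|^2\le\langle X',u\rangle=\delta|X'||Y|\le\delta d\|X'\|\|Y\|.$$

The new directions are $u'=u-\delta|Y|\mathbf 1$ and $v'=v-s(A-fJ)^\top\tilde u+\delta|X'|\mathbf 1$. Hence

$$\|u'\|_{X'}\le\|\tilde u\|+\delta d\|Y\|,\qquad\|v'\|_Y\le\|v\|_Y+ds\|\tilde u\|+\delta d\|X'\|.$$

Using $\|v'\|\le d\|X'\|$ and $\|\tilde u\|\le\|u\|_X\le d\|Y\|$, we obtain

$$\|u'\|_{X'}\|v'\|_Y\le\|\tilde u\|\|v'\|_Y+\delta d^2\|X'\|\|Y\|\le\|u\|_X\|v\|_Y+3\delta d^2\|X'\|\|Y\|.$$

Divide by $\|X'\|\|Y\|$ and use $\|X'\|\ge\|X\|$. □

The next lemma controls the effect of taking positive parts. Truncation can increase $\langle\tilde g,g\rangle$, but the following step removes the increase up to a squared second difference.

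**Lemma 6.** *Let $Z_{k+1}=[Z_k+s_kg_k]^+$ with $Z_0\ge0$ and $s_k>0$. Put $\nu_k=\tilde g_k-g_k\ge0$ and $K_k=\langle\tilde g_k,g_k\rangle$. Define the gain and loss*

$$G_k=\langle[\tilde g_k]^+,\nu_{k+1}\rangle,\qquad L_k=\langle[\tilde g_k]^-,\nu_{k+1}\rangle+\langle\tilde g_{k+1},\nu_k\rangle.$$

*Then $G_k,L_k\ge0$, and:*

*(i) $K_{k+1}-K_k=\langle\tilde g_{k+1}+\tilde g_k,\dot g_k\rangle+G_k-L_k$.*

*(ii) $\|\tilde g_{k+1}-\tilde g_k\|\le\|\dot g_k\|+\sqrt{L_k}$.*

*(iii) $G_k\le\|\dot g_k\|^2$.*

*(iv) $G_k\le\dfrac{s_{k+1}}{2s_k}\big(L_{k+1}+\|\dot g_{k+1}-\dot g_k\|^2\big)$.*

*Proof.* If $\nu_{k,i}>0$, then $Z_{k+1,i}=0$, so $\tilde g_{k,i}\le0\le\tilde g_{k+1,i}$. Every summand of $G_k$ and $L_k$ is therefore nonnegative. Part (i) follows by expansion, since

$$\langle\tilde g_{k+1},g_k\rangle-\langle\tilde g_k,g_{k+1}\rangle=\langle\tilde g_k,\nu_{k+1}\rangle-\langle\tilde g_{k+1},\nu_k\rangle=G_k-L_k.$$

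For (ii), let $w=\tilde g_{k+1}-\tilde g_k=\dot g_k+\nu_{k+1}-\nu_k$. The signs above give $\langle w,\nu_k\rangle\ge0$ and $\langle w,\nu_{k+1}\rangle\le L_k$. Hence $\|w\|^2\le\|w\|\|\dot g_k\|+L_k$, which implies (ii).

Now fix a coordinate that contributes to $G_k$, and omit its index. Write $a=\tilde g_k=g_k>0$ and $\nu=\nu_{k+1}>0$, so the contribution is $a\nu$. Since $Z_{k+2}=0$,

$$z:=-\tilde g_{k+1}=Z_{k+1}/s_{k+1}\ge as_k/s_{k+1}.$$

We have $g_{k+1}=-(z+\nu)$ and $\dot g_k=-(a+z+\nu)$. So $a\nu\le\dot g_k^2$, and summing proves (iii).

Let $\zeta=\dot g_{k+1}-\dot g_k$. Since $\tilde g_{k+2}\ge0$, we have $\nu_{k+2}\ge-g_{k+2}=a+2z+2\nu-\zeta$. This coordinate contributes to $L_{k+1}$ at least

$$z\nu_{k+2}\ge2z\nu+2z^2-z\zeta\ge\frac{2s_k}{s_{k+1}}\,a\nu-\zeta^2.$$

Summing over these coordinates proves (iv). □

**Lemma 7.** *There are absolute constants $\tau\in(0,1/4]$ and $C_0$, independent of $\Gamma$, with the following property. If the first $N\ge1$ rounds of a probe are complete, then*

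$$\Pi_k\le C_0\big(\Pi_0+bN^{1/4}\big)\qquad\text{for all }k<N.$$

*Proof.* In this proof, $O(\cdot)$ hides absolute constants that do not depend on $\tau$. We take $\tau$ small relative to them.

**Reduction to an interval.** Let $\Pi_k'=\sqrt{P_{k+1}Q_k}$. By (3),

$$\sqrt{P_{k+1}}\le\sqrt{P_k}+\|\dot u_k\|,\qquad\sqrt{Q_{k+1}}\le\sqrt{Q_k}+\|\dot v_k\|.$$

Then (8) gives

$$\Pi_k'\le\Pi_k+b,\qquad\Pi_{k+1}\le(1+\tau_k)\Pi_k'+b. \tag{10}$$

Set $\eta=\tau N^{-1/4}$ and $\Pi_*=4b/\eta$. By (10), a maximal run of indices with $\Pi_k\ge\Pi_*$ starts at a value of at most $\max\{\Pi_0,3\Pi_*\}$. It therefore suffices to show that $\Pi_{k_1}=O(\Pi_{k_0})$ whenever $\Pi_k\ge\Pi_*$ for all $k_0\le k\le k_1<N$.

Fix such an interval, and let $k_0\le k<k_1$. By (10), $\Pi'_k\ge b/\eta$. So (8) gives

$$\|\dot u_k\|\le\frac b{\sqrt{Q_k}}\le\eta\sqrt{P_k},\qquad\frac b{\sqrt{P_{k+1}}}\le\eta\sqrt{Q_k},\qquad\|\dot v_k\|\le(\eta+\tau_k)\sqrt{Q_k}. \tag{11}$$

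Apply Lemma 6 to each player, with superscripts $x$ and $y$. Define the relative losses $\mu_k^x=L_k^x/P_k$ and $\mu_k^y=L_k^y/Q_k$. Parts (i) and (iii) give

$$\frac{P_{k+1}}{P_k}=1-\mu^x_k+O(\eta),\qquad\frac{Q_{k+1}}{Q_k}=1-\mu^y_k+O(\eta+\tau_k). \tag{12}$$

In every complete round, (5) also gives

$$\dot\lambda_k^2\le dt_k^2Q_k=\tau_k\lambda_k\lambda_{k+1},\qquad\text{so}\qquad\lambda_{k+1}/\lambda_k=1+O(\sqrt{\tau_k}). \tag{13}$$

**The almost conserved quantity.** Define

$$\Phi_k=P_kQ_k+\kappa\lambda_k\lambda_{k+1}\langle\tilde u_k,B\tilde v_k\rangle.$$

On the interval, $|\Phi_k-\Pi_k^2|\le b\Pi_k\le\eta\Pi_k^2$. Lemma 6(i), together with (5) and (7), gives

$$Q_k(P_{k+1}-P_k)=\kappa\lambda_k\lambda_{k+1}\langle\tilde u_{k+1}+\tilde u_k,B\tilde v_k\rangle+Q_k(G^x_k-L^x_k),$$

$$\begin{aligned}P_{k+1}(Q_{k+1}-Q_k)={}&-\kappa\lambda_{k+1}^2\langle\tilde u_{k+1},B(\tilde v_{k+1}+\tilde v_k)\rangle\\&+P_{k+1}\kappa\dot\lambda_k\mathbf 1^\top(\tilde v_{k+1}+\tilde v_k)+P_{k+1}(G^y_k-L^y_k).\end{aligned}$$

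The term containing $\mathbf 1^\top$ is $O(\tau_k)\Pi_k^2$. Adding the two identities, we find

$$\frac{\Phi_{k+1}-\Phi_k}{\Pi_k^2}=E_k+\frac{G_k^x}{P_k}-\mu^x_k+\frac{P_{k+1}}{P_k}\Big(\frac{G_k^y}{Q_k}-\mu^y_k\Big)+O(\tau_k), \tag{14}$$

where

$$E_k=\frac{\kappa\lambda_{k+1}}{\Pi_k^2}\big\langle\tilde u_{k+1},B(\dot\lambda_{k+1}\tilde v_{k+1}-\dot\lambda_k\tilde v_k)\big\rangle.$$

Since $d\kappa\lambda_{k+1}^2\le b\le\eta\Pi_k$ and $\|\tilde u_{k+1}\|\le2\sqrt{P_k}$,

$$|E_k|\le2\eta\,\frac{\|\dot\lambda_{k+1}\tilde v_{k+1}-\dot\lambda_k\tilde v_k\|}{\lambda_{k+1}\sqrt{Q_k}}. \tag{15}$$

Let $\omega_k=\min\{\mu_k^x+\mu_k^y,\,1/10\}$. The loss terms in (14) satisfy

$$\mu^x_k+\frac{P_{k+1}}{P_k}\mu^y_k\ge0.8\,\omega_k. \tag{16}$$

Indeed, this is immediate if $\mu_k^x\ge1/10$, and otherwise (12) gives $P_{k+1}/P_k\ge0.8$.

**Bounding the gains.** Let

$$U_k=|E_k|+\frac{G^x_k}{P_k}+\frac{P_{k+1}}{P_k}\frac{G^y_k}{Q_k}.$$

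By Lemma 6(iii), (11), (13) and (15), we always have $U_k=O(\tau)$. For $k\le k_1-2$ we claim that

$$U_k\le0.6\,\omega_{k+1}+O(\tau)(\omega_k+\omega_{k+1})+O(\eta^4+\tau_k+\tau_{k+1}). \tag{17}$$

If $\omega_k$ or $\omega_{k+1}$ equals $1/10$, this follows from $U_k=O(\tau)$. Otherwise put

$$\xi=\eta+\sqrt{\omega_k+\omega_{k+1}}+\sqrt{\tau_k+\tau_{k+1}}.$$

By (5), (12) and (13), each of the ratios $s_{k+1}/s_k$, $s_{k+2}/s_{k+1}$ and $t_{k+1}/t_k$ is $1+O(\xi)$. Each is also at most $10/9+O(\sqrt\tau)\le1.15$. Lemma 6(ii) and (11) give

$$\|\tilde v_{k+1}-\tilde v_k\|=O(\xi)\sqrt{Q_k},\qquad\|\tilde u_{k+2}-\tilde u_{k+1}\|=O(\xi)\sqrt{P_{k+1}}.$$

Take differences in (7) and use (8) and (11). This gives

$$\|\dot u_{k+1}-\dot u_k\|=O(\xi)\,dt_k\sqrt{Q_k}=O(\eta\xi)\sqrt{P_k},$$

$$\|\dot v_{k+1}-\dot v_k\|=O(\xi)\,ds_{k+1}\sqrt{P_{k+1}}+O(\tau_k+\tau_{k+1})\sqrt{Q_k}=O(\eta\xi+\tau_k+\tau_{k+1})\sqrt{Q_k}.$$

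Since $\dot\lambda_k\tilde v_k=t_k(\mathbf 1^\top\tilde v_k)\tilde v_k$, the same estimates and (13) give

$$\|\dot\lambda_{k+1}\tilde v_{k+1}-\dot\lambda_k\tilde v_k\|=O(\xi)\,t_k\sqrt d\,Q_k=O(\xi\sqrt{\tau_k})\,\lambda_{k+1}\sqrt{Q_k}.$$

By (15), $|E_k|=O(\eta\xi\sqrt{\tau_k})=O(\eta^2\xi^2+\tau_k)$.

Now apply Lemma 6(iv) to both gains. The ratios in (12) are at most $1+O(\tau)$, so

$$U_k\le\tfrac{1.15}2\big(1+O(\tau)\big)\,\omega_{k+1}+O(\eta^2\xi^2+\tau_k+\tau_{k+1}).$$

Expanding $\xi^2$ and using $\eta\le\tau$ proves (17).

**Summation.** Combine (14), (16) and (17) with $\log(1+z)\le z$ and $\Pi_k^2/\Phi_k=1+O(\tau)$. For small enough $\tau$ and $k_0\le k\le k_1-2$,

$$\log\frac{\Phi_{k+1}}{\Phi_k}\le0.7\,(\omega_{k+1}-\omega_k)+O(\eta^4+\tau_k+\tau_{k+1}).$$

For $k=k_1-1$, the left side is at most $O(\tau)$. The $\omega$ terms telescope, $N\eta^4=\tau^4$, and $\sum_k\tau_k\le\tau$. Hence

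$$\log(\Phi_{k_1}/\Phi_{k_0})\le0.07+O(\tau),$$

which gives $\Pi_{k_1}=O(\Pi_{k_0})$. □

## C Related Work

**Weighting schemes.** The closest works in purpose are DDCFR (Xu et al., 2024) and Greedy Weights (H. Zhang et al., 2022). Both choose weights at runtime and state $O(T^{-1/2})$ guarantees. The same rate is the known guarantee for alternating regret matching+ (Burch et al., 2019; see also Nguyen et al., 2026). Li & Huang (2026) note that the speedups proved for alternating gradient methods have no known analogue for regret matching. Theorem 2 provides one for suitably chosen weights. Lazy-CFR (Zhou et al., 2020) also updates only some information sets, but it does so to save work and does not improve the exponent.

**Acceleration by changing the update.** Stable-predictive CFR attains $O(T^{-3/4})$ (Farina et al., 2019). Farina et al. (2023) obtain $O(1/T)$ in normal-form games with stabilized variants of regret matching+, and $O(\log T/T)$ in extensive-form games with a clairvoyant variant. B. H. Zhang et al. (2025), Sullins & Kash (2026) and Nguyen et al. (2026) obtain $O(1/T)$ with predictive variants. The rate in Theorem 1 is thus familiar from other methods. Our contribution is to reach it with the update (1).

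**Ideas used in the proofs.** Implicit updates go back to the conceptual prox-method (Nemirovski, 2004). Averaging only selected iterates of an inner loop follows clairvoyant learning (Piliouras et al., 2022; Farina et al., 2023). Those methods recompute each trial point from a saved state, which our framework forbids. Serving information sets in order of magnitude replaces that step.

Viewing regret matching+ as projected gradient ascent on a cone is due to Farina et al. (2021). Steps that aim at a target level are in the tradition of Motzkin & Schoenberg (1954) and Polyak (1969). Bailey et al. (2020) found a conserved quadratic energy with a bilinear correction for alternating gradient descent-ascent. Nan et al. (2026) control its boundary collisions, for step sizes that depend on a strict-complementarity constant of the game. Our quantity $\Phi_k$ is instead built on a product of regret sizes, and Lemma 6 needs no such constant. The broader aim of improving an algorithm through its step sizes alone is shared with Altschuler & Parrilo (2025) and Shugart & Altschuler (2025). The latter use negative steps, whereas all our weights are nonnegative.
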